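# Contextual Online Decision Making with a Short-Lived Coefficient Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional regression model of Hu, Ai, Bates and Simchi-Levi, every outcome distribution is a mixture of known contextual cumulative distribution functions (CDFs), and the utility is a Lipschitz functional of that distribution. One unknown coefficient function supplies the mixing weights forever. We ask how long it really has to last.

If the coefficient is redrawn every $n$ rounds, sublinear regret against the best policy is possible for every basis exactly when the utility is a polynomial of degree $r\le n$ in the CDF. The threshold is the same when the changes are adversarial and unannounced. For continuous polynomials we determine the minimax regret up to a factor $\log^2T$. Under eigendecay with parameter $\gamma$, changes are free for $r\le2$, which includes mean–variance utilities. For $r\ge3$ they are costly, and the regret is
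$$\tilde\Theta\Big(T^{\max\left\{1-\frac1r,\ \frac12+\frac{r\gamma}{2(r+2\gamma)}\right\}}\Big).$$
The main tool is an oracle inequality for tensor ridge regression on the diagonal, where there are typically no data.

## 1 Introduction

A decision maker (DM) often cares about the spread or the tails of an outcome as well as its mean. Hu et al. (2025) treat such objectives together. They write the outcome CDF of action $a$ in context $x$ as $\int\theta^*(w)\phi(x,a,w,\cdot)\,d\nu(w)$, estimate $\theta^*$, and evaluate a Lipschitz functional $\mathcal T$ at the fitted CDF. Their regret bound is $\tilde{\mathcal O}(T^{(3\gamma+2)/(2\gamma+4)})$, where $\gamma$ measures the eigendecay of the design integral operator.

The coefficient $\theta^*$ describes the composition of a population, such as the mix of customer or patient types. This composition can differ from one day to the next. For the mean, pooling the days is harmless. For a nonlinear $\mathcal T$, pooling estimates the wrong quantity: the variance of the pooled outcomes, for instance, exceeds the average daily variance. Restarting every day fails too, since a day may hold only a few observations. This leads to our question.

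> *For how many rounds must the coefficient function stay fixed, and what does it cost if it stays no longer?*

Section 2 sets up the model and states the answer. Section 3 gives a regression oracle, Section 4 turns it into a decision algorithm, and Section 5 gives matching lower bounds. The proofs are in the appendices.

### 1.1 Related Works

**Functional Regression.** Regression on contextual CDFs was studied by Zhang et al. (2022) and applied to infinite-dimensional decision problems by Hu et al. (2025). Both keep the coefficient fixed. A random function observed at a few points is the subject of sparse functional data analysis (Yao et al., 2005). There, Cai and Yuan (2010) estimate the covariance by ridge regression in a tensor product space. Our estimator is of the same kind, but we need its error on the diagonal, at every tensor order and under an arbitrary design.

**Contextual Bandits.** For linear utilities, Neu and Olkhovskaya (2020) and Neu et al. (2024) let the parameter change every round. Dey et al. (2026) treat risk criteria in stationary kernel bandits. Kwon et al. (2022) use moments to learn bandits whose latent environment is redrawn in each episode, with expected reward as the objective. We know of no earlier minimax rates that combine a nonlinear utility with a changing infinite-dimensional coefficient.

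**Learning from Short Samples.** Only polynomials of degree at most $n$ have unbiased estimators from $n$ observations (Halmos, 1946). The same obstruction limits the learning of mixtures from grouped samples (Li et al., 2015; Tian et al., 2017; Lee and Kennedy, 2026). We borrow moment matching from this literature. In our setting one must also account for a DM who adapts to the current coefficient and so outperforms every fixed policy.

### 1.2 Our Contributions

**A threshold: Lifetime equals degree.** Sublinear regret is possible for all bases if and only if the lifetime $n$ of the coefficient is at least the degree $r$ of $\mathcal T$. The DM need not know when the changes occur.

**The rates: Two degrees are free.** For every continuous polynomial utility, the minimax regret is as follows, up to logarithms. The columns assume eigendecay for all designs, or only for the actual context distribution.

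| Degree | Uniform eigendecay | Average eigendecay |
|---|---|---|
| $r\le\min\{2,n\}$ | $T^{\frac{2\gamma+1}{2\gamma+2}}$ | $T^{\frac{2\gamma+1}{2\gamma+2}}$ |
| $3\le r\le n$ | $T^{\max\{1-\frac1r,\ \frac12+\frac{r\gamma}{2(r+2\gamma)}\}}$ | $T^{1-\frac1{r+2\gamma}}$ |
| $r>n$ | $T$ | $T$ |

The first row is also the optimal rate for a permanent coefficient, and it is smaller than the bound of Hu et al. for every $\gamma>0$. For mean–variance utilities, a coefficient that lasts two rounds is therefore as good as one that lasts forever.

**An oracle: Regression on the diagonal.** A Mellin transform writes the bias of tensor ridge regression as a superposition of pure tensors. Complex interpolation then bounds it on the diagonal, with no assumption on eigenfunctions.

**Notation.** We write $\mathbb I_y(s)=\mathbf 1\{y\le s\}$. For operators, $\preceq$ is the positive semidefinite order, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. Constants $c,C>0$ may depend on $\mathcal T$ and on the parameters $n,K,M,\gamma,s_0$ below, and on nothing else.

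## 2 Model Setup and Operator Eigendecay

### 2.1 Model Setup

**Functional regression model.** Outcomes lie in $S=[0,1]$, equipped with Lebesgue measure. There are $K\ge2$ actions, and $z=(x,a)$ denotes a context–action pair. The index set $\Omega$ is a compact Euclidean set with Lebesgue measure $\nu(\Omega)=1$. The DM knows a jointly measurable basis $\Phi=\{\phi(z,w,\cdot)\}$ of CDFs on $S$. Put
$$F_\theta(z)=\int_\Omega\theta(w)\phi(z,w,\cdot)\,d\nu(w),\qquad \mathcal C=\Big\{\theta\ge0:\int\theta\,d\nu=1,\ \|\theta\|_{L^2(\Omega)}\le M\Big\}.$$

**Assumption 1.** The horizon $T\ge2$ is divided into periods of $n$ rounds. Period $b$ has its own coefficient $\theta_b$. These coefficients are i.i.d. from an unknown law $\Pi$ on $\mathcal C$.

The model of Hu et al. is the case where $\Pi$ is a point mass.

**Decision-making model.** Contexts are i.i.d. from an unknown law $Q$, independently of the coefficients. In round $t$ of period $b$, the DM sees $x_t$, chooses $a_t$, and observes one outcome $y_t\sim F_{\theta_b}(x_t,a_t)$. The utility of the round is $\mathcal T(F_{\theta_b}(x_t,a_t))$. With $v(z)=\mathbb E_{\theta\sim\Pi}\mathcal T(F_\theta(z))$, the regret against the best policy is
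$$\mathrm{Reg}(T)=T\,\mathbb E_{x\sim Q}\max_av(x,a)-\mathbb E\sum_{t=1}^T\mathcal T\big(F_{\theta_{b(t)}}(x_t,a_t)\big).$$

**Assumption 2.** On the set of CDFs, the known functional $\mathcal T$ is nonconstant and Lipschitz for the norm of $L^2(S)$.

**Definition.** The *degree* $r$ of $\mathcal T$ is the least integer such that $u\mapsto\mathcal T((1-u)F+uG)$ is a polynomial of degree at most $r$ for all CDFs $F,G$. If there is no such integer, $r=\infty$. We call $\mathcal T$ a *continuous polynomial* if $r<\infty$ and $\mathcal T(F)=\sum_{j=0}^rB_j(F,\dots,F)$ for bounded $j$-linear forms $B_j$ on $L^2(S)$.

**Example 1 (Dispersion).** Mean–variance utilities, the Gini mean difference $2\int F(1-F)$ and the squared $L^2$ distance to a target CDF are continuous polynomials of degree 2.

**Example 2 (Tails).** For $r\ge2$, the $r$th central moment is a continuous polynomial of degree $r$. Conditional value-at-risk at a level in $(0,1)$ has infinite degree, because it has a kink along the Bernoulli laws.

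### 2.2 Operator Eigendecay

Let $\mathcal L^z$ be the integral operator on $L^2(\Omega)$ with kernel $\int_S\phi(z,w,s)\phi(z,w',s)\,ds$. It satisfies $\langle\theta,\mathcal L^z\theta\rangle=\|F_\theta(z)\|^2$ and $\operatorname{tr}\mathcal L^z\le1$. For a law $\mu$ of $z$, write $\mathcal L_\mu=\int\mathcal L^zd\mu$.

**Assumption 3.** For known $\gamma\in(0,1]$ and $s_0$, the bound $\sum_k\lambda_k(\mathcal L_\mu)^\gamma\le s_0$ holds in one of two senses:

- **(U)** *uniformly*, for every law $\mu$;
- **(A)** *on average*, for $\mu=Q\times\mathrm{Uniform}$.

The $\gamma$-dominating eigendecay condition of Hu et al. implies (U), since every $\mathcal L_\mu$ lies in the closure of their convex set of operators. Also (U) implies (A), and both hold automatically for $\gamma=s_0=1$. We do not assume convexity of $\{\mathcal L^z\}$, Lipschitz dependence on $w$, or a lower bound on the kernel.

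For $r<\infty$, put $q=\max\{r,2\}$. Put $\kappa=\gamma$ under (U) and $\kappa=1$ under (A), and define
$$\alpha_0=\frac{q-(q-2)\kappa}{2(q+2\gamma)},\qquad\alpha=\min\Big\{\frac1q,\alpha_0\Big\}.$$
Let $\mathfrak R(T)=\sup_\Phi\inf_{\text{algorithm}}\sup_{Q,\Pi}\mathrm{Reg}(T)$, over instances that satisfy the chosen version of Assumption 3.

**Theorem 1.** *Let $M\ge2$ and $s_0\ge2$. Under Assumptions 1–3, as $T\to\infty$:*

1. *If $r>n$, then $\mathfrak R(T)\ge cT$.*
2. *If $r\le n$, then $\mathfrak R(T)=o(T)$.*
3. *If $r\le n$ and $\mathcal T$ is a continuous polynomial, then*
$$cT^{1-\alpha}\le\mathfrak R(T)\le CT^{1-\alpha}\log^2T.$$

Theorem 1 follows from Theorems 3, 5 and 6 below. Under (U) with $r\ge3$, the rate changes form at $\gamma=\frac{r(r-2)}{r(r-2)+4}$. Below this value, faster eigendecay no longer improves the exponent.

## 3 Tensor Regression and Oracle Inequality

In this section $\mathcal T$ is a continuous polynomial of degree $r\le n$.

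### 3.1 Tensor Regression

We add one coordinate to make $\mathcal T$ homogeneous. In $L^2(S)\oplus\mathbb R$, define
$$A_z\theta=2^{-1/2}\big(F_\theta(z),\langle\theta,1\rangle\big),\qquad I_y=2^{-1/2}(\mathbb I_y,1).$$
Then $\mathbb E[I_y\mid z,\theta]=A_z\theta$ and $\|I_y\|\le1$. The operator $\Gamma_z=A_z^*A_z=\frac12(\mathcal L^z+1\otimes1)$ has trace at most 1.

There is a bounded symmetric $r$-linear form $B$ with $\mathcal T(F_\theta(z))=B(A_z\theta,\dots,A_z\theta)$ for $\theta\in\mathcal C$. We rescale so that $\|B\|\le1$, which gives $|v|\le1$. Define $\psi_z\in L^2(\Omega)^{\otimes r}$ by
$$\langle\psi_z,\vartheta_1\otimes\cdots\otimes\vartheta_r\rangle=B(A_z\vartheta_1,\dots,A_z\vartheta_r).$$
Summing squares over an orthonormal product basis shows that $\psi_z$ exists and that, for every bounded self-adjoint $G$,
$$\|G^{\otimes r}\psi_z\|\le\|A_zG\|_{HS}^r.\tag{1}$$
The value is now linear in a moment tensor:
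$$v(z)=\langle\psi_z,\Sigma\rangle,\qquad\Sigma=\mathbb E_\Pi\theta^{\otimes r},\qquad\|\Sigma\|\le M^r.$$

Each period gives a noisy view of $\Sigma$ at $r$ independent pairs $(z_1,\dots,z_r)$, whereas $v$ requires $\Sigma$ at $(z,\dots,z)$. We fit $\Sigma$ by ridge regression and use the fit only at pairs of moderate leverage. The remaining pairs get their own regression at the next level. Separating points by leverage is familiar from batched linear bandits (Ruan et al., 2021).

Let $J=\lceil\log_2T\rceil$ and $\ell=100\log T$. Denote the first $r$ observations of period $b$ by $(z_{bi},y_{bi})_{i\le r}$.

**Algorithm 1 (regression oracle).** The input is $J$ batches of $N\le T$ periods each. Let $E_0$ be the set of all pairs. For $j=0,1,\dots$:

1. Put $p=2^{-j}$ and $\rho=\ell/(Np^r)$. If $\rho>1$, output $\hat v=0$ and $\hat c=2$ on $E_j$, and stop.
2. Put $\bar\lambda=(Tp^r)^{-q/(q+2\gamma)}$ and $\lambda=\max\{\rho,\bar\lambda\}$.
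3. For periods $b$ in batch $j$, let $\mathbf A_b=\bigotimes_{i\le r}\mathbf 1\{z_{bi}\in E_j\}A_{z_{bi}}$ and $\mathbf I_b=\bigotimes_{i\le r}I_{y_{bi}}$. Compute
$$\hat U=\frac1{Np^r}\sum_b\mathbf A_b^*\mathbf A_b,\qquad\hat\Sigma=(\hat U+\lambda)^{-1}\frac1{Np^r}\sum_b\mathbf A_b^*\mathbf I_b.$$
4. With $\hat\Gamma=\frac1{Np}\sum_b\mathbf 1\{z_{b1}\in E_j\}\Gamma_{z_{b1}}$, set
$$E_{j+1}=\big\{z\in E_j:\operatorname{tr}\big(\Gamma_z(\hat\Gamma+\rho)^{\kappa-1}\big)>4(1+s_0)\big\}.$$
5. On $E_j\setminus E_{j+1}$, output $\hat v(z)=\langle\psi_z,\hat\Sigma\rangle$, clipped to $[-1,1]$, and the width
$$\hat c(z)=\min\big\{2,\ (1+(2M)^r)\sqrt\rho\,\hat\sigma(z)\big\},\qquad\hat\sigma(z)^2=\langle\psi_z,(\hat U+\lambda)^{-1}\psi_z\rangle.$$

The loop stops by $j=J$, so $J$ batches suffice.

### 3.2 Oracle Inequality

**Theorem 2.** *Suppose the data are collected by a fixed randomized policy, and let $\mu$ be the resulting law of $z$. Under Assumptions 1–3,*
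$$\mathbb E\int\hat c\,d\mu\le CJ\,T^{-\alpha}\sqrt{\frac{\ell T}N},\qquad\mathbb E\int\big(|\hat v-v|-\hat c\big)_+d\mu\le CJ\,T^{-\alpha}.$$

The second bound does not depend on $N$. Even with little data, the error not covered by the reported width is as small as the final horizon requires. This makes it safe to discard actions permanently.

## 4 Algorithm

We use elimination in epochs. As in Auer (2002) and Valko et al. (2013), each regression has a design that does not depend on its own responses.

**Algorithm 2.** Start with $\mathcal A_1(x)$ equal to the full action set. In epoch $k=1,2,\dots$, until round $T$:

1. For $J2^k$ periods, draw $a_t$ uniformly from $\mathcal A_k(x_t)$.
2. Run Algorithm 1 on these periods with $N=2^k$.
3. Let $\mathcal A_{k+1}(x)$ consist of the $a\in\mathcal A_k(x)$ with $(\hat v+\hat c)(x,a)\ge\max_{a'\in\mathcal A_k(x)}(\hat v-\hat c)(x,a')$.

**Theorem 3.** *Let $\mathcal T$ be a continuous polynomial of degree $r\le n$. Under Assumptions 1–3, Algorithm 2 makes $\mathcal O(\log T)$ oracle calls and satisfies $\mathrm{Reg}(T)\le CT^{1-\alpha}\log^2T$.*

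To measure the cost of changes, we record the benchmark without them. It is $T$ times the classical error of kernel regression (Caponnetto and De Vito, 2007).

**Proposition 4.** *If $\Pi$ is known to be a point mass, regret $CT^{(2\gamma+1)/(2\gamma+2)}\log^2T$ is attainable under Assumptions 2 and 3, whatever the degree.*

The threshold $r\le n$ itself needs neither random coefficients nor a known schedule.

**Theorem 5.** *Let $\mathcal T$ satisfy Assumption 2 with $r\le n$. Let $\theta_1,\dots,\theta_T\in\mathcal C$ be any fixed sequence, one coefficient per round, whose maximal constant runs have length at least $n$. There is an algorithm, not told the change times, for which*
$$\mathbb E_{x\sim Q}\max_a\sum_t\mathcal T(F_{\theta_t}(x,a))-\mathbb E\sum_t\mathcal T(F_{\theta_t}(x_t,a_t))=o(T),$$
*uniformly over the basis, $Q$ and the sequence.*

The algorithm never detects a change. It combines windows of lengths $n$ and $n+1$ so that the errors caused by changes telescope. For the variance, cancellation across lags is known in change-point analysis (Müller and Stadtmüller, 1999; Hao et al., 2023). Part 2 of Theorem 1 follows by conditioning on the coefficients and applying Jensen's inequality.

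## 5 Minimax Lower Bounds

**Theorem 6.** *Let $M\ge2$, $s_0\ge2$, and let $\mathcal T$ satisfy Assumption 2. For large $T$, we have $\mathfrak R(T)\ge cT$ if $r>n$ and $\mathfrak R(T)\ge cT^{1-\alpha}$ if $r\le n$. The lower bound $cT^{(2\gamma+1)/(2\gamma+2)}$ holds even if $\Pi$ is known to be a point mass.*

For $r\ge3$, each period of the hard instance perturbs one randomly chosen context. The best action there depends on the $r$th moment of the perturbation. That moment is visible only when the context occurs $r$ times in a single period. One rare context gives the rate $T^{1-1/r}$, and many contexts give the other exponents.

## 6 Conclusion and Discussion

The degree of the utility determines how long the coefficient function must last. Together with the eigendecay, it also determines the regret exponent of every continuous polynomial utility. Three questions remain open.

**Growing lifetimes.** We treat $n$ as a constant. It would be useful to know how fast $n$ must grow with $T$ before changes become free for $r\ge3$.

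**Rates beyond Theorem 3.** We prove only an $o(T)$ upper bound for adversarial changes. The same is true for finite-degree utilities, such as $\int F^3$, that are not continuous polynomials on $L^2(S)$.

**Smoother bases.** Our rates are sharp under (U) and (A). If one also imposes the convexity and Lipschitz conditions of Hu et al., the upper bounds remain valid but may not be tight.

## A Useful Math Theorems

**Theorem A.1 (Tropp, 2015, Theorem 7.7.1).** *Let $Z_b$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_b\|\le R$. Let $\mathsf V=\sum_b\mathbb EZ_b^2$ satisfy $\|\mathsf V\|\le\sigma^2$. For $t\ge\sigma+R/3$,*
$$\mathbb P\Big(\Big\|\sum_bZ_b\Big\|>t\Big)\le8\Big(1+\frac{\operatorname{tr}\mathsf V}{\sigma^2}\Big)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

This form follows from the matrix statement by finite-rank compression, after raising the top eigenvalue of $\mathsf V$ to $\sigma^2$. By self-adjoint dilation it also holds for Hilbert-space vectors with $\sum_b\mathbb E\|Z_b\|^2\le\sigma^2$, with prefactor 24.

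**Theorem A.2 (Pinelis, 1994, Theorem 3.5).** *Independent centered Hilbert-space vectors with $\|Z_b\|\le c_b$ satisfy $\mathbb P(\|\sum_bZ_b\|>t)\le2\exp\big(-t^2/(2\sum_bc_b^2)\big)$.*

**Theorem A.3 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *On any $T'$ gain vectors in $[-G,G]^K$, suitably tuned exponential weights has regret at most $G\sqrt{2T'\log K}$.*

**Lemma A.4 (Mellin inversion).** *For $t>0$ and $0<\beta<1$,*
$$\frac1{1+t}=\frac12\int_{\mathbb R}\frac{t^{-\beta-i\tau}}{\sin\pi(\beta+i\tau)}\,d\tau.$$

## B Proofs in Section 3

**Proof of Theorem 2.** Define the exponents
$$\beta=\frac12-\kappa\Big(\frac12-\frac1q\Big)\in\Big[\frac1q,\frac12\Big],\qquad\omega=\frac2q\gamma+\Big(1-\frac2q\Big)\kappa\in(0,1].$$
They satisfy $2\beta+\omega=(q+2\gamma)/q$ and $\alpha_0=\beta/(2\beta+\omega)$. Hence
$$\bar\lambda^\beta=(Tp^r)^{-1/2}\,\bar\lambda^{-\omega/2}=(Tp^r)^{-\alpha_0}.\tag{2}$$

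Fix a level $j$ with $\rho\le1$ and condition on the earlier batches. Write $E=E_j$ and $E^\circ=E_j\setminus E_{j+1}$. Suppose $\mu(E)\le p$, which is true for $j=0$. Define
$$\Gamma=\frac1p\int_E\Gamma_z\,d\mu,\qquad W=\Gamma+\rho,\qquad U=\Gamma^{\otimes r},\qquad V=W^{\otimes r},$$
$$e=\lambda(V+\lambda)^{-1}\Sigma,\qquad h_u(z)=\operatorname{tr}(\Gamma_zW^{u-1}).$$
Then $\mathbb E\hat\Gamma=\Gamma$ and $\mathbb E\hat U=U$, and both have trace at most 1. Moreover,
$$0\preceq V-U\preceq(2^r-1)\rho,\qquad\|e\|\le M^r,\qquad\langle e,Ue\rangle\le\lambda M^{2r}.\tag{3}$$

We also have $\frac1p\int_Eh_u\,d\mu=\operatorname{tr}(\Gamma W^{u-1})\le\operatorname{tr}\Gamma^u$ for $u\in(0,1]$. Adding the rank-one operator $1\otimes1$ shifts eigenvalues by at most one index, so Assumption 3 gives
$$\frac1p\int_Eh_\kappa\,d\mu\le1+s_0,\qquad\frac1p\int_Eh_\gamma\,d\mu\le1+Ks_0.\tag{4}$$
Under (U), apply the assumption to $\mu$ conditioned on $E$. Under (A), $\kappa=1$ forces $E_1=\emptyset$, so only $j=0$ matters, and there $\mu\le K(Q\times\mathrm{Uniform})$.

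*Step 1: concentration.* With probability at least $1-3/T$,
$$\hat U+\rho\succeq\tfrac12(U+\rho),\qquad\tfrac12W\preceq\hat\Gamma+\rho\preceq2W,\qquad\|(\hat U-U)e\|\le M^r\sqrt{\lambda\rho}.\tag{5}$$

For the first claim, the summands of $\hat U$ are positive with norm at most $\rho/\ell$. Conjugate them by $(U+\rho)^{-1/2}$ and center them. Theorem A.1 applies with $R=\sigma^2=1/\ell$, $\operatorname{tr}\mathsf V/\sigma^2\le1/\rho\le T$ and $t=1/2$. The failure probability is at most $8(1+T)e^{-3\ell/28}\le1/T$. The same argument applies to $\hat\Gamma$.

For the last claim, use the vector version. By (3) we may take $R=2M^r\rho/\ell$, $\sigma^2=M^{2r}\lambda\rho/\ell$ and $t=\sqrt\ell\,\sigma$. Since $\rho\le\lambda$, we have $Rt\le2\sigma^2$. The failure probability is at most $24e^{-0.3\ell}\le1/T$.

In Steps 2–5 we work on the event (5), which depends only on the pairs $z_{bi}$.

*Step 2: the next level.* The function $t\mapsto t^{\kappa-1}$ is operator decreasing. By (5), the trace defining $E_{j+1}$ therefore lies between $h_\kappa(z)/2$ and $2h_\kappa(z)$. Markov's inequality and (4) give
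$$\mu(E_{j+1})\le p/2,\qquad h_\kappa\le H:=8(1+s_0)\ \text{ on }E^\circ.\tag{6}$$
In particular, the hypothesis $\mu(E)\le p$ passes to the next level.

*Step 3: pointwise error.* Let $\xi=\frac1{Np^r}\sum_b\mathbf A_b^*(\mathbf I_b-\mathbf A_b\Sigma)$. Using $\lambda\Sigma=(V+\lambda)e$,
$$\hat\Sigma-\Sigma=(\hat U+\lambda)^{-1}(\xi-\lambda\Sigma)=(\hat U+\lambda)^{-1}\xi+(\hat U+\lambda)^{-1}(\hat U-V)e-e.\tag{7}$$

Fix $z$ and put $g=(\hat U+\lambda)^{-1}\psi_z$. The pairs are independent of the coefficients, so $\mathbb E[\mathbf I_b\mid\text{pairs}]=\mathbf A_b\Sigma$ whenever $\mathbf A_b\ne0$. Given the pairs, $\langle g,\xi\rangle$ is thus a sum of independent centered terms bounded by $2\|\mathbf A_bg\|/(Np^r)$. The squares of these bounds sum to
$$\frac{4\langle g,\hat Ug\rangle}{Np^r}\le\frac{4\rho\,\hat\sigma(z)^2}{\ell}.$$
By Theorem A.2, $|\langle g,\xi\rangle|\le\sqrt\rho\,\hat\sigma(z)$ except with probability $1/T$.

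By Cauchy–Schwarz, (3) and (5),
$$|\langle g,(\hat U-V)e\rangle|\le\hat\sigma(z)\lambda^{-1/2}M^r\big(\sqrt{\lambda\rho}+(2^r-1)\rho\big)\le(2M)^r\sqrt\rho\,\hat\sigma(z).$$
If $\lambda=\rho$, use the first form of (7) instead, together with $|\langle g,\lambda\Sigma\rangle|\le M^r\sqrt\rho\,\hat\sigma(z)$. In either case, for each $z\in E^\circ$, except with probability $1/T$,
$$\big(|\hat v(z)-v(z)|-\hat c(z)\big)_+\le|\langle\psi_z,e\rangle|\,\mathbf 1\{\lambda=\bar\lambda\}.\tag{8}$$

*Step 4: the width.* By (3) and (5), $\hat U+\lambda\succeq2^{-r-1}(V+\lambda)$. Also $V+\lambda\succeq\lambda^\omega V^{1-\omega}$. With (1), this gives
$$\hat\sigma(z)^2\le C\lambda^{-\omega}\big\|(W^{(\omega-1)/2})^{\otimes r}\psi_z\big\|^2\le C\bar\lambda^{-\omega}h_\omega(z)^r.$$
Hölder's inequality in an eigenbasis of $W$ gives $h_\omega\le h_\gamma^{2/q}h_\kappa^{1-2/q}$. By (6) and $r\le q$, it follows that $h_\omega^{r/2}\le C(1+h_\gamma)$ on $E^\circ$. Now (2) and (4) yield
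$$\int_{E^\circ}\hat c\,d\mu\le Cp\sqrt\rho\,\bar\lambda^{-\omega/2}=C\sqrt{\frac{\ell T}N}\;p\,(Tp^r)^{-\alpha_0}.\tag{9}$$

*Step 5: the bias on the diagonal.* Complexify the Hilbert spaces and $B$. This multiplies $\|B\|$ by at most $2^{r/2}$. The spectrum of $V$ is a compact subset of $(0,\infty)$, so Lemma A.4 applies to $V/\lambda$. Since $V^{-\zeta}=(W^{-\zeta})^{\otimes r}$,
$$e=\frac12\int_{\mathbb R}\frac{\lambda^{\beta+i\tau}}{\sin\pi(\beta+i\tau)}\ \mathbb E_\Pi\big(W^{-\beta-i\tau}\theta\big)^{\otimes r}\,d\tau.$$
This is a superposition of pure tensors, on which $\psi_z$ acts through $B$. Therefore
$$|\langle\psi_z,e\rangle|\le C\lambda^\beta\int_{\mathbb R}\frac{\mathbb E_\Pi\|A_zW^{-\beta-i\tau}\theta\|^r}{|\sin\pi(\beta+i\tau)|}\,d\tau.\tag{10}$$

We claim that every complex unit vector $\vartheta$ satisfies
$$\frac1p\int_{E^\circ}\|A_zW^{-\beta}\vartheta\|^q\,d\mu\le H^{q/2-1}.\tag{11}$$
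Interpolated embeddings of this type are used in kernel regression by Zhang et al. (2023). We give a direct proof.

The function $f_z(\zeta)=A_zW^{-\zeta}\vartheta$ is bounded and analytic on the strip $\frac{1-\kappa}2\le\operatorname{Re}\zeta\le\frac12$. On the left edge, $\|f_z\|^2\le h_\kappa(z)\le H$ for $z\in E^\circ$. On the right edge,
$$\frac1p\int_E\|f_z(\zeta)\|^2d\mu=\|\Gamma^{1/2}W^{-\zeta}\vartheta\|^2\le1.$$
This proves (11) when $q=2$. When $q>2$, the harmonic measure of the right edge seen from $\beta$ is $2/q$. Let $\varpi$ be that part of the harmonic measure, normalized to a probability. Subharmonicity of $\log\|f_z\|$ and Jensen's inequality give
$$\|f_z(\beta)\|^q\le H^{q/2-1}\int\|f_z(\zeta)\|^2\,d\varpi(\zeta).$$
Since $\varpi$ does not depend on $z$, integration proves (11).

Apply (11) to the normalization of $W^{-i\tau}\theta$, a vector of norm at most $M$. The measure $\mu|_{E^\circ}/p$ has mass at most 1, and $r\le q$, so the $r$th moment in (10) is bounded too. The function $1/|\sin\pi(\beta+i\tau)|$ is integrable in $\tau$. Hence, when $\lambda=\bar\lambda$,
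$$\int_{E^\circ}|\langle\psi_z,e\rangle|\,d\mu\le Cp\bar\lambda^\beta=Cp\,(Tp^r)^{-\alpha_0}.\tag{12}$$

*Step 6: summing the levels.* At each fitted level, $Tp^r\ge Np^r\ge1$. Since $\alpha\le\alpha_0$ and $r\alpha\le1$,
$$p\,(Tp^r)^{-\alpha_0}\le p\,(Tp^r)^{-\alpha}\le T^{-\alpha}.$$
At the stopping level, the width 2 covers the whole error. By (6), the mass of this level is at most
$$p\le p^{r\alpha}\le(\ell/N)^\alpha\le T^{-\alpha}\sqrt{\ell T/N}.$$
Both integrands in the theorem are at most 2. By Fubini's theorem, the exceptional events in Steps 1 and 3 contribute at most $CJ/T$. Summing (9) and (12) over at most $J$ levels, and using (8), completes the proof. ∎

## C Proofs in Section 4

**Proof of Theorem 3.** For the output of epoch $k$, let $c_k(x)$, $d_k(x)$ and $v_k(x)$ be the maxima over $a\in\mathcal A_k(x)$ of $\hat c$, $(|\hat v-v|-\hat c)_+$ and $v$, respectively.

The maximizer of $\hat v-\hat c$ always survives. If the best active action is removed, this maximizer has value at least $v_k-2d_k$. Thus $v_{k+1}\ge v_k-2d_k$. Comparing any survivor $a$ with the best active action gives $v(x,a)\ge v_k(x)-4c_k(x)-2d_k(x)$. Together,
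$$\max_{a'}v(x,a')-v(x,a)\le4c_k(x)+2\sum_{i\le k}d_i(x)\qquad\text{for }a\in\mathcal A_{k+1}(x).$$

Actions are independent of the current coefficient, so the expected utility of a round is $\mathbb Ev(x_t,a_t)$. Each active action has probability at least $1/K$. Theorem 2, applied conditionally on earlier epochs, bounds the expected regret of a round in epoch $k+1$ by
$$CJT^{-\alpha}\big(\sqrt{\ell T/2^k}+J\big).$$
That epoch has at most $nJ2^{k+1}$ rounds, and it starts only if $nJ2^k\le T$. Summing the geometric series gives $CJT^{1-\alpha}(\sqrt{nJ\ell}+J)$. The first epoch adds at most $4nJ$. ∎

**Proof of Proposition 4.** Extend $\mathcal T$ to a Lipschitz function on $L^2(S)$. Rescale it so that $|\mathcal T|\le1$ on CDFs and $|\mathcal T(F_\theta(z))-\mathcal T(F_{\theta'}(z))|\le\|A_z(\theta-\theta')\|$. Run the algorithms with $n=r=\kappa=1$, so that $\Sigma=\theta^*$. In the output step, use $\mathcal T(F_{\hat\Sigma}(z))$ in place of $\langle\psi_z,\hat\Sigma\rangle$ and take $\hat\sigma(z)=\|A_z(\hat U+\lambda)^{-1/2}\|_{HS}$.

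Step 3 of Appendix B holds with $\|A_z\,\cdot\,\|$ in place of $|\langle\psi_z,\cdot\rangle|$. The noise terms are now vectors bounded by $2\|A_z(\hat U+\lambda)^{-1}\mathbf A_b^*\|_{HS}/N$, and the squared bounds again sum to at most $4\rho\hat\sigma(z)^2/\ell$. Step 4 holds because $\hat\sigma^2\le C\lambda^{-\gamma}h_\gamma$. Step 5 is replaced by $\int\|A_ze\|\,d\mu\le\langle e,Ue\rangle^{1/2}\le M\sqrt\lambda$. So Theorems 2 and 3 hold with $\alpha=1/(2+2\gamma)$. ∎

For a symmetric $n$-linear form $\Psi$, define
$$\Xi(\vartheta_0,\dots,\vartheta_n)=(n+2)\Psi(\vartheta_1,\dots,\vartheta_n)-\sum_{i=0}^n\Psi\big((\vartheta_j)_{j\ne i}\big).$$

**Lemma C.1.** *Suppose all maximal constant runs of $(\vartheta_t)_{t\ge1}$ have length at least $n$. Let $k_t$ be the position of $t$ in its run, capped at $n$. Put $f_t=\Psi(\vartheta_t,\dots,\vartheta_t)$ and $P_t=(k_t+1)\Psi(\vartheta_{t-n+1},\dots,\vartheta_t)-k_tf_t$. For $t>n$,*
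$$\Xi(\vartheta_{t-n},\dots,\vartheta_t)=f_t+P_t-P_{t-1}.$$

*Proof.* If the window is constant, then $\Xi=f_t=P_t=P_{t-1}$. Otherwise it holds $k=k_t$ copies of the current value and $n+1-k$ copies of the previous one. Let $c_i$ be $\Psi$ evaluated at $i$ current and $n-i$ previous values. Then
$$\Xi=(n+2)c_k-kc_{k-1}-(n+1-k)c_k=(k+1)c_k-kc_{k-1}.$$
Also $f_t=c_n$, $P_t=(k+1)c_k-kc_n$ and $P_{t-1}=kc_{k-1}-(k-1)c_n$. For $k=1$, the last identity holds because the previous run has length at least $n$. ∎

**Proof of Theorem 5.** Fix $\varepsilon>0$.

*Reduction to a continuous polynomial.* Averaging a CDF over $k$ equal cells is a bounded linear map into a $k$-dimensional simplex of step CDFs. It moves the CDF by at most $k^{-1/2}$ in $L^2$. On this simplex $\mathcal T$ is a polynomial of degree at most $n$. Indeed, coordinatewise Lagrange interpolation shows that it is a polynomial on a small interior box. Restriction to lines through that box extends the identity and bounds the degree.

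Taking $k$ large, we obtain a bounded symmetric $n$-linear form $B$ such that $\Psi_z=B(A_z\cdot,\dots,A_z\cdot)$ satisfies $|\Psi_z(\theta,\dots,\theta)-\mathcal T(F_\theta(z))|\le\varepsilon$ on $\mathcal C$. Let $\Xi_z$ be the corresponding window function. Constants in this proof may depend on $\varepsilon$.

*One-sample estimates.* Let $\Gamma=\mathbb E\Gamma_z$ under uniform actions, and fix $\lambda\in(0,1)$. Play uniformly for $N_0$ rounds and form the empirical mean $\hat\Gamma$. By Chebyshev's inequality in Hilbert–Schmidt norm, $\|\hat\Gamma-\Gamma\|\le\lambda^{3/2}$ except with probability $1/(N_0\lambda^3)$. Condition on such a $\hat\Gamma$.

In any later round with a uniform action, $\hat\theta_t=(\hat\Gamma+\lambda)^{-1}A_{z_t}^*I_{y_t}$ has norm at most $1/\lambda$. Its mean is $R\theta_t$, where $R=(\hat\Gamma+\lambda)^{-1}\Gamma$. With $R_0=(\Gamma+\lambda)^{-1}\Gamma$, we have $R-R_0=(\hat\Gamma+\lambda)^{-1}(\Gamma-\hat\Gamma)R_0$. Hence $\|R\|\le2$ and $\|\Gamma^{1/2}(R-1)\|\le2\sqrt\lambda$. For $\theta\in\mathcal C$ it follows that
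$$\mathbb E_x\max_a\big|\Psi_z(R\theta,\dots,R\theta)-\Psi_z(\theta,\dots,\theta)\big|\le C\sqrt\lambda.\tag{13}$$

*The algorithm.* Divide the remaining rounds into blocks of length $H\ge2n$. In each block, choose a window $t-n,\dots,t$ uniformly at random and play uniform actions in it. Put $\hat g(z)=\Xi_z(\hat\theta_{t-n},\dots,\hat\theta_t)$, so that $|\hat g|\le C\lambda^{-n}$. In the other rounds, play exponential weights on the gains $\hat g(x_t,\cdot)$ of earlier blocks. Running one such learner per context follows Neu and Olkhovskaya (2020).

Given the window, the vectors $\hat\theta_i$ are independent. Lemma C.1, applied to $(R\theta_t)$, shows that the mean of $\hat g(z)$ given earlier blocks is within $C/H$ of the block average of $\Psi_z(R\theta_t,\dots,R\theta_t)$. Apply Theorem A.3 for each $x$, take expectations and use (13). The regret is at most
$$2\varepsilon T+C\Big(T\sqrt\lambda+\frac TH+\frac T{N_0\lambda^3}+N_0+H+\lambda^{-n}\sqrt{HT}\Big).$$
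Choose $\lambda$ small, then $H$ and $N_0$ large. For all large $T$ the bound is at most $3\varepsilon T$. Letting $\varepsilon$ decrease slowly with $T$ finishes the proof. ∎

## D Proofs in Section 5

**Proof of Theorem 6.**

*The basis.* Take a segment of CDFs $G+uD$, $u\in[-1,1]$, and put $g(u)=\mathcal T(G+uD)$. Then $|D|\le\frac12$, and $dD=\eta\,dG$ for some $|\eta|\le1$. The construction has parameters $N\in\mathbb N$ and $p,\delta\in(0,1]$.

Let $\Omega=[0,1]$, with Rademacher functions $\epsilon_1,\dots,\epsilon_N$. The contexts $1,\dots,N$ each have probability $p/N$, and context 0 has the remaining mass. For $x\ge1$, set
$$\phi(x,a_1,w,\cdot)=G+\delta\epsilon_x(w)D.$$
All other pairs have the fixed CDF $G+u_0D$, with $u_0$ chosen below. For $\xi\in\mathbb R^N$ with $\|\xi\|_2\le1$, put $\theta_\xi=\prod_x(1+\xi_x\epsilon_x)$. This is a density with $\|\theta_\xi\|^2\le\exp(1)<M^2$, and $F_{\theta_\xi}(x,a_1)=G+\delta\xi_xD$.

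If $\mu$ gives mass $\mu_x$ to $(x,a_1)$, then $\mathcal L_\mu\preceq2(1\otimes1)+\delta^2\sum_{x\ge1}\mu_x\,\epsilon_x\otimes\epsilon_x$. Since $\lambda_1(\mathcal L_\mu)\le1$, concavity gives
$$\sum_k\lambda_k(\mathcal L_\mu)^\gamma\le1+N^{1-\gamma}\Big(\delta^2\sum_{x\ge1}\mu_x\Big)^\gamma.$$
So (U) holds if $\delta^2\le N^{1-1/\gamma}$, and (A) holds if $p\delta^2\le N^{1-1/\gamma}$.

*Reduction to testing.* We use Assouad's method with laws $\Pi_\sigma$ of $\xi$, indexed by $\sigma\in\{\pm\}^N$. In each family below, $v(x,a_1)=v_{\sigma_x}$ for two numbers $v_\pm$. By the intermediate value theorem, choose $u_0$ with $g(u_0)=(v_++v_-)/2$. Put $\Delta=|v_+-v_-|/2$.

Define $\overline{\mathrm{Reg}}=\mathbb E\sum_t[\max_av(x_t,a)-v(x_t,a_t)]$, and let $\sigma^x$ be $\sigma$ with coordinate $x$ flipped. Whether the DM would play $a_1$ at $x$ in round $t$ is a test between $\sigma$ and $\sigma^x$, and an error costs $\Delta$. Suppose the laws of the full history satisfy $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^x})\le\frac12$ for all $\sigma,x$. By Pinsker's inequality each test has average error at least $\frac14$, so
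$$\max_\sigma\overline{\mathrm{Reg}}\ge Tp\Delta/4.\tag{14}$$

To bound the divergence, condition on earlier periods. Let $\mathbb E_0$ refer to running the algorithm for one period with $\xi=0$. Relative to this law, the likelihood of the period is
$$\Lambda(\xi)=\prod_t(1+\delta\xi_{x_t}\eta_t),\qquad\eta_t=\eta(y_t)\mathbf 1\{a_t=a_1\},\quad\xi_0=0.$$
Write $\Lambda_\sigma=\mathbb E_{\Pi_\sigma}\Lambda$. If $\delta\le\frac12$, then $\Lambda_\sigma\ge2^{-n}$. Bounding KL by $\chi^2$, each period contributes at most $2^n\mathbb E_0(\Lambda_\sigma-\Lambda_{\sigma^x})^2$.

*A permanent coefficient.* Since $\mathcal T$ is Lipschitz and nonconstant, we can choose the segment so that $g'(0)$ exists and is nonzero. Let $\xi=\sigma/\sqrt N$ always, with $p=1$ and $\delta=\frac12N^{(1-1/\gamma)/2}$. Then (U) holds, $\mathrm{Reg}=\overline{\mathrm{Reg}}$, and $\Delta\ge cN^{-1/(2\gamma)}$ for large $N$.

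The difference $\Lambda_\sigma-\Lambda_{\sigma^x}$ vanishes unless $x$ occurs in the period, and its absolute value is at most $C\delta/\sqrt N$. The total divergence is therefore at most $CTN^{-1-1/\gamma}$. Take $N=\lceil C'T^{\gamma/(1+\gamma)}\rceil$ with $C'$ large. Then (14) gives $cT^{(2\gamma+1)/(2\gamma+2)}$. This proves the last assertion of the theorem and the case $r\le\min\{2,n\}$.

*A changing coefficient.* Let $\pi_\pm$ be laws on $[-1,1]$. Under $\Pi_\sigma$, draw $X$ uniformly from $\{1,\dots,N\}$, draw $\xi_X\sim\pi_{\sigma_X}$, and set the other coordinates to zero. Then
$$\Delta=\frac1{2N}\Big|\int g(\delta u)\,d(\pi_+-\pi_-)(u)\Big|,$$
$$|\Lambda_\sigma-\Lambda_{\sigma^x}|=\frac1N\Big|\int\prod_{t:\,x_t=x}(1+\delta u\eta_t)\,d(\pi_+-\pi_-)(u)\Big|.\tag{15}$$

The DM can now gain by adapting within a period, and we must bound this gain. Let $\Lambda_{<t}$ be the likelihood of the rounds of the current period before $t$. Given earlier periods, the expected utility of round $t$ exceeds $\mathbb Ev(x_t,a_t)$ by
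$$\mathbb E_0\Big[\mathbf 1\{a_t=a_1\}\,\mathrm{Cov}_{\Pi_\sigma}\big(\Lambda_{<t}(\xi),\,g(\delta\xi_{x_t})\big)\Big].$$
The two arguments of the covariance satisfy
$$|\Lambda_{<t}-1|\le2^n\delta\,\mathbf 1\{X\text{ occurred earlier in the period}\},\qquad|g(\delta\xi_{x_t})-g(0)|\le C\delta\,\mathbf 1\{X=x_t\}.$$
Use $|\mathrm{Cov}(Y,Y')|\le\mathbb E|YY'|+\mathbb E|Y|\,\mathbb E|Y'|$ for these two differences, and average over the i.i.d. contexts. The gain is at most $C\delta^2(p/N)^2$ per round. So whenever (14) holds,
$$\max_\sigma\mathrm{Reg}\ge T\big(p\Delta/4-C\delta^2p^2/N^2\big).\tag{16}$$

*The case $r>n$.* Choose the segment so that $g$ is not a polynomial of degree at most $n$. Some divided difference of $g$ of order $n+1$ is then nonzero. The positive and negative weights of this divided difference, normalized, give laws $\pi_\pm$ with equal moments up to order $n$ and different integrals of $g$.

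Take $N=\delta=1$, so that (U) holds. By (15) the two histories have the same law, while $\Delta$ is a positive constant. For a small constant $p$, (16) is at least $cT$.

*The case $3\le r\le n$.* Choose the segment so that $g$ has degree exactly $r$. Let $\pi_+$ and $\pi_-$ put mass $2^{1-r}\binom ri$ at $i/r$, for even and odd $i$ respectively. Their moments agree below order $r$ and differ at order $r$. Hence $\Delta=c\delta^r/N$.

The quantity (15) is at most $C\delta^r/N$. It vanishes unless $x$ occurs at least $r$ times in the period, which has probability at most $2^n(p/N)^r$. For $\delta\le\frac12$, the total divergence is therefore at most $CT(p\delta^2)^rN^{-r-2}$. By (16), the regret is at least $cTp\delta^r/N$ provided that
$$T(p\delta^2)^rN^{-r-2}\ \text{ is below a small constant,}\qquad\text{and}\qquad\delta^{r-2}N/p\to\infty.\tag{17}$$

Let $N_*=\lceil C'T^{\gamma/(r+2\gamma)}\rceil$ with $C'$ large, and let $c'$ be small. We make three choices.

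| Assumption | $N$ | $p$ | $\delta$ | Order of $p\delta^r/N$ |
|---|---|---|---|---|
| (U) | $1$ | $c'T^{-1/r}$ | $1/2$ | $T^{-1/r}$ |
| (U) | $N_*$ | $1$ | $\frac12N^{(1-1/\gamma)/2}$ | $T^{-\frac{r-(r-2)\gamma}{2(r+2\gamma)}}$ |
| (A) | $N_*$ | $N^{1-1/\gamma}$ | $1/2$ | $T^{-1/(r+2\gamma)}$ |

Each row satisfies its eigendecay assumption and the first condition of (17). Rows 1 and 3 clearly satisfy the second condition.

Row 2 is needed only when $\alpha_0<1/r$, which is equivalent to $r(r-2)(1-\gamma)<4\gamma$. In that case $(r-2)(1-\gamma)/(2\gamma)<2/r<1$, so $\delta^{r-2}N\to\infty$ and (17) holds.

Rows 1 and 2 thus give $cT^{1-\alpha}$ under (U), and row 3 gives it under (A). ∎
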